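# Nested Knockout: The Price of an Unknown Model in Cost-Aware Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A search over multi-stage workflows pays for each executed stage, reuses stored prefixes, and sees a score only at the end. We ask how much extra budget it needs when it does not know how the stages affect the score. The benchmark is the best adaptive policy that knows the model and has budget $B$. For depth-$D$ trees whose hidden stage qualities have monotone likelihood ratios, one model-free algorithm reaches every reward level as often as this benchmark, up to an additive $\varepsilon$, with budget $B\cdot[O(\log(B/\varepsilon)+D\log 2D)]^{12D}$. For fixed $D\ge2$, every model-free policy needs an overhead of $\Omega((\log B/\log\log B)^{D-1})$. The price of an unknown model is therefore $(\log B)^{\Theta(D)}$. It rises to $\Theta(B^{D-1})$ if the likelihood-ratio order is weakened to stochastic dominance. With pass/fail scores it is at most $2D$.

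## 1 Introduction

A stored prefix is an investment of unknown quality. A search can learn about it only by paying for completions. Those completions pass through further stages, whose qualities are also unknown and may deserve their own investigation. The best use of a budget can therefore involve experiments nested to the full depth of the tree.

Li et al. (2026) approach this problem with AgentUCT, which subtracts the predicted price of a complete evaluation from the UCT index. They prove logarithmic regret in the number of evaluations on a finite reward table. Their proof passes through a time at which every workflow is cached and all cold prices are zero. Guarantees in terms of expenditure, the value of investing in the cache, and generated search spaces remain outside that theorem. We take up the question behind these gaps: can one search rule spend a budget nearly as well as an optimal planner who knows the task?

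The paper gives three answers.

- **Yes, if better prefixes produce better continuations in the likelihood-ratio order.** Nested Knockout matches the informed optimum on every such model, with polylogarithmic overhead at each fixed depth (Theorem 1). It needs no parametric form, smoothness, gaps or intermediate scores.
- **The exponent must grow linearly with depth.** Each hidden level forces a further factor of $\log B/\log\log B$ (Theorem 2).
- **The kind of feedback determines the price.** It is polynomial under stochastic dominance alone (Theorem 3). For pass/fail scores it is a harmonic sum of complete-evaluation prices (Proposition 1).

## 2 Execution Model and Tree Allocation

### 2.1 A generated tree with persistent prefixes

The root has level $0$ and state $s_0$. States at each level lie in a closed subset of $\mathbb R$. A stored node at level $j-1$ with state $s$ can be given a fresh child at cost $c_j\ge0$. The child's state is an independent draw from a kernel $P_j(s,\cdot)$. States at levels $j<D$ are hidden. The state of a leaf, at level $D$, is its observed reward. A *model* consists of $s_0$ and the kernels.

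Normalize $c_D=1$. A *complete evaluation* extends a stored node at level $j-1$ to a fresh leaf, stores the new path, and pays
$$R_j=c_j+\dots+c_D .$$
A *policy* is an adaptive, possibly randomized, sequence of complete evaluations. Its *bill* is the total paid. An algorithm may name a fresh internal node in advance. That node is executed and charged at the first evaluation through it.

Write $P\preceq P'$ if $dP'/d(P+P')$ has a nondecreasing version. A model is **ordered** if
$$P_j(s,\cdot)\preceq P_j(s',\cdot)\qquad\text{for all }j\text{ and }s\le s'.$$
This is the monotone likelihood ratio property (Karlin and Rubin 1956). It holds when a stage applies a nondecreasing map and adds noise with a log-concave density. It also holds for one-parameter exponential families whose natural parameter increases with $s$, such as binomial scores on a panel of questions.

### 2.2 A comparator that knows the model

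Let $\mathrm{OPT}(B,\theta)$ be the supremum, over policies whose bill never exceeds $B$, of the probability of observing a reward at least $\theta$. The comparator may depend on the model and on $\theta$. It builds its own cache and may plan arbitrarily far ahead.

For a class $\mathcal C$ of models with given stage costs, the **overhead** $\Lambda_{\mathcal C}(B)$ is the infimum of those $\lambda$ for which a single policy, with bill at most $\lambda B$, observes a reward at least $\theta$ with probability at least $\mathrm{OPT}(B,\theta)-1/4$ for every model in $\mathcal C$ and every $\theta$.

| Models | Overhead for fixed $D\ge2$ and fixed costs | Result |
|---|---|---|
| Pass/fail rewards | $\Theta(\sum_j c_j/R_j)$ | Proposition 1 |
| Ordered | $(\log B)^{\Theta(D)}$ | Theorems 1 and 2 |
| Stochastically increasing, or arbitrary | $\Theta(B^{D-1})$ | Theorem 3 |

### 2.3 Allocation by nested tournaments

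The algorithm compares two prefixes by entering their children in a common tournament and recording whose child wins. Each match is decided in the same way, one level deeper.

Given $B\ge1$ and $\varepsilon\in(0,1)$, let $L$ be the least integer $L\ge L_0$ with $2^L\ge 2BL^{5D}/\varepsilon$. Here $L_0$ is a sufficiently large absolute constant. Thus $L=O(\log(B/\varepsilon)+D\log 2D)$.

> **Algorithm 1: Nested Knockout**
>
> **Knockout**$(n,W)$, on $n=2^r$ numbered fresh nodes of one level:
> 1. Play a fixed binary bracket. A match in round $i=1,\dots,r$ calls Compare with parameter $m_i=2^iW/n$.
> 2. The lower-numbered node advances unless its opponent is declared higher. A *reversed* knockout uses "declared lower" instead.
>
> **Compare**$(v,v',m)$, at level $j$:
> 1. If $j=D$, return the order of the rewards, abstaining on equality.
> 2. For both directions and all powers of two $n\ge2$ and $W$ with $nR_{j+1}\le W\le L^5m$:
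>    - Set $\tau=\sqrt{W/(L^5m)}/(200L)$ and hold $\lceil4L/\tau^2\rceil$ knockouts with parameters $(n,W)$. Each entrant is a fresh child of $v$ or $v'$, chosen by a fair coin.
>    - An ordinary knockout votes for the winner's parent. A reversed one votes for the other parent.
>    - If a node's vote share exceeds $1/2+\tau$, declare it higher and return.
> 3. Abstain.
>
> **Search**$(v,m)$, at level $j$:
> 1. If $j=D$, return.
> 2. For all powers of two $n\ge1$ and $W$ with $nR_{j+1}\le W\le8m$, repeat $\lceil L^5m/W\rceil$ times: hold Knockout$(n,W)$ among fresh children of $v$, then call Search(winner, $W$).
>
> Round $B$ up to a power of two, call Search(root, $B$), and output the best observed leaf.

The algorithm uses rewards only through their order.

## 3 Prices of Comparisons and Discoveries

The analysis uses three prices, none of which the algorithm computes.

An *experiment* on a node is a policy that makes a bounded number of evaluations through fresh children of that node. It may depend on the model. When the node has state $s$, let $Q_s$ be the law of the transcript, including private randomness. Let $b(s)$ be the expected bill and $a(s)$ the probability of observing a reward at least $\theta$. An experiment on a leaf sees its state for free. Put
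$$h(Q,Q')=1-\int\sqrt{dQ\,dQ'} .$$

The **comparison price** at level $j$ is
$$d_j(s,s')=\inf\frac{\min\{b(u),b(u')\}}{h(Q_u,Q_{u'})}. \tag{1}$$
The infimum is over states $s\le u<u'\le s'$ and experiments with positive denominator. This price cannot increase when $[s,s']$ is enlarged, and it is infinite when $s\ge s'$.

The **discovery price** is
$$V_j(s)=\inf\frac{b(u)}{a(u)}. \tag{2}$$
The infimum is over $u\le s$ and experiments with $a(u)>0$ whose bill never exceeds $B$.

The **screening price** of a law $P$ on level $j+1$, for a state $\gamma$ and a cap $W$, is
$$K_{\gamma,W}(P)=R_{j+1}+\int\min\{d_{j+1}(t,\gamma),W\}\,P(dt). \tag{3}$$
It adds the price of first feedback on a new child to the capped price of showing that the child is worse than $\gamma$.

## 4 Whole-Tree Guarantees at a Fixed Budget

**Theorem 1 (Model-free search is near-optimal).** *The bill of Nested Knockout never exceeds $2L^{12D}B$. For every ordered model and every $\theta$,*
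$$\Pr[\text{best observed reward}\ge\theta]\ \ge\ \mathrm{OPT}(B,\theta)-\varepsilon .$$

Integrating over $\theta$ gives a guarantee on quality.

**Corollary 1.** *If rewards lie in $[0,1]$, the expected best reward of Nested Knockout is at least that of every informed policy with budget $B$, minus $\varepsilon$.*

### 4.1 Two inductions over depth

The first induction shows that Compare separates two states at a cost close to (1). Any informed experiment can be reduced to an experiment on a single child. A decomposition by quantiles then finds a threshold at which the two child laws differ and below which children are cheap to screen. A knockout of the right size turns this difference into a biased vote.

The other knockouts do not vote systematically the wrong way. When matches are decided correctly, the winner is at least as good as the first entrant, and better children are more likely to come from the better parent.

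The second induction shows that Search finds a reward at least $\theta$ at a cost close to (2). An informed search yields a threshold $\gamma$ such that it is nearly optimal to select a child with state at least $\gamma$ and recurse on it. The order assumption ensures that overshooting $\gamma$ does no harm. Appendices A–C give the proofs.

### 4.2 A logarithmic loss at every hidden level

**Theorem 2 (The exponent is linear in depth).** *Fix $D\ge2$ and the stage costs. There is $\kappa>0$ such that, for all large $B$,*
$$\Lambda_{\mathrm{ordered}}(B)\ge\kappa\left(\frac{\log B}{\log\log B}\right)^{D-1}.$$

Appendix D constructs models with about $\log B/\log\log B$ possible screening intensities at each hidden level. Too little screening wastes effort on poor candidates, while too much costs more than it saves. Before the first success, the feedback reveals almost nothing about the correct intensities. The losses at different levels therefore multiply.

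## 5 Other Kinds of Feedback

### 5.1 Stochastic dominance is insufficient

Call a model *stochastically increasing* if $P_j(s,[t,\infty))$ is nondecreasing in $s$ for all $j$ and $t$.

**Theorem 3.** *Let $B\ge2DR_1$. For stochastically increasing models, and also for all models,*
$$\frac{B^{D-1}}{4(2DR_1)^D}\le\Lambda(B)\le R_1B^{D-1}.$$

*Proof.* A policy with budget $B$ gives each node at most $B$ children. Its tree can be coupled inside the complete $\lfloor B\rfloor$-ary tree, whose bill is at most $R_1B^D$. This proves the upper bound.

For the lower bound, put $n=B/(2DR_1)$. Each stage is independently *lucky* with probability $1/n$. The state of an internal node is the length $\ell$ of the initial run of lucky stages on its path. A leaf with $\ell=D$ receives a top reward $\theta$. Any other leaf draws a block $i$ uniformly from $\{1,\dots,N\}$ and receives
$$i(N+D)+o_i+\ell .$$
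The offsets $o_i\in\{1,\dots,N\}$ are parameters of the model. All kernels are stochastically increasing.

An informed policy decodes $\ell$ and continues from its deepest all-lucky node. It needs at most $Dn$ evaluations in expectation, so $\mathrm{OPT}(B,\theta)\ge1/2$.

Now draw the offsets independently and uniformly, and consider a model-free policy making at most $T$ evaluations. At each step, a block repeats with probability at most $T/N$. In a new block, $o_i+\ell$ is within total variation $D/N$ of uniform on $\{1,\dots,N\}$. Until its first success, the run can therefore be coupled with one whose feedback is independent of all luck variables. Its success probability is at most $Tn^{-D}+T(T+D)/N$. Letting $N\to\infty$ shows that success probability $1/4$ requires $T\ge n^D/4$. ∎

### 5.2 Pass/fail scores

**Proposition 1.** *Let $H=\sum_jc_j/R_j$ and $B\ge2R_1$. For models with rewards in $\{0,1\}$, we have $H/8\le\Lambda(B)\le2H$.*

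*Proof.* Fix a policy's random seed and consider the tree it builds when every evaluation fails. The policy succeeds exactly when this tree contains a passing leaf. If the tree has $N_j$ nodes at level $j$, then $N_1\le\dots\le N_D$. A budget $B$ thus forces $N_j\le B/R_j$.

Call a tree spherically symmetric if all nodes of each level have equally many children. Pemantle and Peres (1994) prove the following. Suppose a spherically symmetric tree has at least as many nodes as another tree at every level, and give all nodes i.i.d. labels. Then, for every Borel set, the first tree is at least as likely to contain a root-to-leaf path whose label sequence lies in that set.

Our states can be generated from i.i.d. uniform labels. Take the spherically symmetric tree whose level-$j$ size is $B/R_j$ rounded up to a power of two. It matches every comparator and costs at most $2HB$.

For the lower bound, put $n_j=\lceil B/(2R_j)\rceil$. In model $j$, each level-$j$ node is lucky with probability $1/n_j$, and a leaf passes exactly when its path contains a lucky node. A comparator tests $n_j$ such nodes for at most $R_1+(n_j-1)R_j\le B$, so $\mathrm{OPT}(B,1)\ge1/2$. A model-free policy succeeds with probability at most $\mathbb EN_j/n_j$. It therefore needs $\mathbb EN_j\ge B/(8R_j)$ for every $j$, which gives $\sum_jc_j\mathbb EN_j\ge HB/8$. ∎

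## 6 Related Work

**Tree search and reusable computation.** UCT allocates visits recursively (Kocsis and Szepesvári 2006), and its transient can be extremely long (Coquelin and Munos 2007). Complete-evaluation prices and the comparator with its own cache are taken from Li et al. (2026). Index policies solve staged search for independent candidates with known laws; see Vu et al. (2026). Aldous and Vazirani (1994) analyze tree search in which intermediate failures are visible. Here the laws are unknown, internal states are hidden, and leaves are correlated through every shared prefix.

**Adapting to an unknown model.** Competing with an informed strategy by trying all dyadic scales follows Luby, Sinclair and Zuckerman (1993) and Hyperband (Li et al. 2018). Infinite-armed bandits have one hidden level, and the cost of adaptation there is studied by Jamieson, Haas and Recht (2016) and de Heide et al. (2021). We know of no earlier model-free guarantee against the optimal adaptive policy for a nonparametric class with arbitrarily many hidden levels.

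**Testing and tournaments.** Knockouts with increasing effort per round appear in Feige et al. (1994) and Falahatgar et al. (2017). Lemma 2 uses the simulation idea of Lee and Valiant (2021), who reduce adaptive experiments on many coins to experiments on one coin. For directly observed samples, a likelihood-ratio threshold preserves Hellinger distance up to a logarithm (Pensia, Jog and Loh 2023). Scanning over thresholds is the idea of higher criticism (Donoho and Jin 2004). Lemma 4 obtains a threshold when each sample is itself hidden behind a costly adaptive experiment.

## 7 Discussion

Theorem 1 holds at finite budgets on trees that can never be fully cached. Its comparator makes every worthwhile investment in stored prefixes. The theorem concerns a new algorithm on generated trees and makes no claim about AgentUCT itself.

The model has limits. A prefix affects its continuations through one real state, and execution costs depend only on the level. The objective is the best observed reward, not held-out quality. The exponents $D-1$ and $12D$ agree only up to a constant factor, and the parameters of Algorithm 1 are chosen for the proof rather than for practical use.

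## 8 Conclusion

Under the likelihood-ratio order, knowing the model and planning optimally saves at most a polylogarithmic factor of the budget at any fixed depth. The exponent must grow linearly with depth. Under stochastic dominance alone, the saving can be polynomial.

---

## Supplementary Guide

Appendix A reduces experiments to a single child. Appendix B analyzes Compare, and Appendix C proves Theorem 1. Appendix D proves Theorem 2 and uses only Appendix A.

In Appendices A–C, $\lesssim$ hides absolute constants, and $L_0$ is large enough to absorb them. At a fixed level $j<D$ we write
$$P_s=P_{j+1}(s,\cdot),\qquad R=R_{j+1},\qquad d=d_{j+1},\qquad K=K_{\gamma,W}.$$
A number $m$ is *admissible at level $j$* if $1\le m\le2^LL^{-5(D-j)}$. A call with an admissible parameter makes only calls with admissible parameters. We use $0\cdot\infty=0$.

## A Experiments on a Single Child

### A.1 Distance and order

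The function $h$ is jointly convex and cannot increase when data are discarded. Its square root is a metric. For a statistic $\xi\in[0,1]$, the triangle inequality in $L^2$ gives $\sqrt{\mathbb E_{Q'}\xi}\le\sqrt{\mathbb E_Q\xi}+\sqrt{2h(Q,Q')}$. Hence
$$\mathbb E_{Q'}\xi\le2\,\mathbb E_Q\xi+4h(Q,Q'). \tag{4}$$

Let $P\preceq P'$, put $g=dP'/d(P+P')$, and let $U$ be an upper set. For $t\notin U$ and $t'\in U$, we have $g(t)(1-g(t'))\le(1-g(t))g(t')$. Integration gives, for every $\psi\ge0$,
$$P(U)\int_{U^c}\psi\,dP'\le P'(U)\int_{U^c}\psi\,dP .$$
Taking $\psi=1$ shows that $P(U)\le P'(U)$. If $U\subseteq[\gamma,\infty)$, the integrand in (3) equals $W$ on $U$. Consequently, when $P(U)>0$,
$$\frac{K(P')}{P'(U)}\le\frac{K(P)}{P(U)}. \tag{5}$$

### A.2 Cutting an experiment

Consider an experiment under two hypotheses, with transcript laws $Q,Q'$ and $h=h(Q,Q')$. Let $Z$ be the running likelihood ratio of $Q'$ to $Q$, and let $\mathbb E$ denote expectation under $Q$. Stop the experiment as soon as a chosen condition holds, and let $\mathcal S$ be the event that this happens. Let $Z_*$ be the final likelihood ratio of the cut experiment and $h_*$ its distance.

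**Lemma 1.** *We have $h_*=1-\mathbb E\sqrt{Z_*}\le h$ and*
$$\mathbb E(\sqrt{Z_*}-1)^2\le2h_*,\qquad h\le h_*+\mathbb E[\sqrt{Z_*};\mathcal S]\le3h_*+2Q(\mathcal S). \tag{6}$$
*If the condition is $Z>4$, then $h\le5h_*$, and the cut experiment's expected bill under $Q'$ is at most four times its expected bill under $Q$.*

*Proof.* The first assertion follows from the definition of $h$ and monotonicity under discarding data. The first inequality in (6) follows from $\mathbb EZ_*\le1$. The second holds because the cut and uncut likelihood ratios agree outside $\mathcal S$. The third uses $y\le2+(y-1)^2$.

For the condition $Z>4$, use $y\le2(y-1)^2$ for $y\ge2$. Every paid evaluation then starts from a history with $Z\le4$, which gives the bound on bills. ∎

### A.3 Reduction to probes

A *probe* is an experiment that creates exactly one child of its node. For a probe, $Q_t$, $b(t)$ and $a(t)$ are conditional on that child's state $t$. Their averages under a law $P$ are $Q_P$, $b(P)$ and $a(P)$. Always $b(t)\ge R\ge1$. A probe is also an experiment on the child, at no greater cost, so
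$$h(Q_t,Q_{t'})\,d(t,t')\le\min\{b(t),b(t')\}\qquad(t\le t'). \tag{7}$$

**Lemma 2.** *Fix an experiment and a child law $P$, under which the experiment has expected bill $b$ and success probability $a$. There are probes, indexed by $k$, and weights $\omega_k\ge0$ such that*
$$b=\sum_k\omega_kb_k(P),\qquad a\le\sum_k\omega_ka_k(P).$$
*The first identity also holds for the number of evaluations. For every other child law $P'$, the distance between the experiment's two transcript laws satisfies*
$$h\le191\sum_k\omega_k\,h(Q^k_P,Q^k_{P'}).$$
*The probes and weights depend only on the experiment and the law of a subtree under $P$. The probes inherit any sure bound on the bill.*

*Proof.* Run the experiment with its $k$th child real and all other children simulated privately under $P$. Let $\omega_k$ be the probability that the real child is created. This event depends only on private randomness. Conditioning on it defines probe $k$. Under $P$, the unconditioned run has the law of the original experiment, which proves every claim except the bound on $h$.

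Put $h_k=\omega_kh(Q_P^k,Q_{P'}^k)$, the distance of the $k$th unconditioned run. Subtrees are independent under either hypothesis. The original likelihood ratio therefore factors as $Z=\prod_kZ_k$, where $Z_k$ is the likelihood ratio in run $k$. Each evaluation changes one factor.

Cut as soon as $Z>4$ or some $Z_k<1/4$, and let $x_k$ be the final value of $\sqrt{Z_k}-1$. This cut can be made in every run $k$, so Lemma 1 gives
$$-\mathbb Ex_k\le h_k,\qquad \mathbb Ex_k^2\le2h_k .$$
We claim that
$$\sqrt{Z_*}\ge1+\sum_k(x_k-17x_k^2). \tag{8}$$
For $x\ge-1/2$ we have $\ln(1+x)\ge x-x^2$. A product of such factors $1+x$ is therefore at least $1+\sum(x-x^2)$. This proves (8) if all $x_k\ge-1/2$.

Otherwise exactly one index $i$ has $x_i<-1/2$, and the last evaluation changed $Z_i$. Before that evaluation, $Z\le4$ and $Z_i\ge1/4$. Hence $\prod_{k\ne i}(1+x_k)\le4$, and the right side of (8) is at most $4-17/4<0$.

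Taking expectations in (8) gives $h_*\le35\sum_kh_k$. On $\mathcal S$, either $\sqrt{Z_*}>2$ or some $x_k^2>1/4$. In both cases
$$\sqrt{Z_*}\le2(\sqrt{Z_*}-1)^2+8\sum_kx_k^2 .$$
Now (6) gives $h\le5h_*+16\sum_kh_k\le191\sum_kh_k$. ∎

## B Proof of the Comparison Bound

A call to Compare at level $j$, on states $s\le s'$ in either order and with parameter $m$, is *correct* if both of the following hold. Any node it declares higher has a strictly larger state. It does not abstain when $d_j(s,s')\le m$.

### B.1 A knockout isolates one entrant

Let $n=2^r\le2^L$ entrants have independent states $t_1,\dots,t_n$ of law $M$. Fix $\gamma$ and an upper set $U\subseteq[\gamma,\infty)$. Let $E_\ell$ be the event that $t_\ell\in U$ and that, for each $i$, all $2^{i-1}$ possible round-$i$ opponents of entrant $\ell$ satisfy $d(t,\gamma)\le m_i$. Put
$$\pi=\prod_{i=1}^rM\{t:d(t,\gamma)\le m_i\}^{2^{i-1}}.$$

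**Lemma 3.** *The events $E_\ell$ are disjoint, and each has probability $\pi M(U)$. On $E_\ell$, entrant $\ell$ wins if all matches are correct. If $n=1$ or $n\le W/(LK(M))$, then $\pi\ge1/2$.*

*Proof.* On $E_\ell$, every other state is less than $\gamma$, so the events are disjoint. Independence gives their probability. A round-$i$ opponent satisfies $d(t,t_\ell)\le d(t,\gamma)\le m_i$ and loses a correct match. Since $m_i\le W$, Markov's inequality gives
$$1-\pi\le\sum_{i=1}^r\frac{2^{i-1}K(M)}{m_i}=\frac{rnK(M)}{2W}.\qquad∎$$

### B.2 Every informed test yields a threshold

A *certificate* for $s<s'$ consists of a state $\gamma$, a set $U\in\{[\gamma,\infty),(\gamma,\infty)\}$, and a power of two $W\ge2R$, such that
$$P_s\{t:d(t,\gamma)\le W\}\ge\tfrac14,\qquad \Delta:=P_{s'}(U)-P_s(U)>0 .$$
Its *price* is $K(P_{s'})^2/(W\Delta^2)$. The price is at least $W$, because $K(P_{s'})\ge W\Delta$.

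Negating all states gives the *reflected* model. It is ordered, has the same comparison prices, and exchanges the roles of $s$ and $s'$.

**Lemma 4.** *Let $1\le m\le2^L$ and $d_j(s,s')\le m$. In the given model or its reflection, the pair has a certificate of price at most $L^5m$.*

*Proof.* **Step 1: an efficient probe.** Choose $s\le u<u'\le s'$ and an experiment whose ratio in (1) is less than $2m$. Put $P=P_u$, $P'=P_{u'}$ and $M=(P+P')/2$. Apply Lemma 2 under the cheaper of the two laws. Some probe has a ratio of bill to distance less than $382m$. Cut it when its likelihood ratio exceeds $4$. By Lemma 1, the resulting probe satisfies
$$\bar b\lesssim m\bar h,\qquad\text{where }\bar b=b(M),\quad\bar h=h(Q_P,Q_{P'}). \tag{9}$$
In particular, $\bar h\gtrsim2^{-L}$.

**Step 2: one quantile slice carries the signal.** Let $t_x$, $0<x<1$, be a quantile function of $M$. The function
$$f(x)=\frac{d(P'-P)}{dM}(t_x)$$
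is nondecreasing, takes values in $[-2,2]$, and has integral zero. Define
$$S_1=[1/4,3/4],\qquad S_i=(1-2^{1-i},\,1-2^{-i}]\quad(i\ge2).$$
Each $S_i$ has length $2^{-i}$. Let $N_i$ be the average of $Q_{t_x}$ over $S_i$, so that $N_i\le2^iQ_M$.

For a signed measure $\nu\ll Q_M$, let $\|\nu\|$ be the $L^2(Q_M)$ norm of its density. The identity $(y-z)^2=(\sqrt y-\sqrt z)^2(\sqrt y+\sqrt z)^2$ gives $\|Q_{P'}-Q_P\|\ge2\sqrt{\bar h}$. It also gives
$$\|N-N'\|^2\le8\lambda\,h(N,N') \tag{10}$$
for probability measures $N,N'\le\lambda Q_M$.

Since $f$ has integral zero,
$$Q_{P'}-Q_P=\int_0^1f(x)(Q_{t_x}-N_1)\,dx .$$
A positive measure of mass $y$ that is at most $Q_M$ has norm at most $\sqrt y$. The two tails $x<4^{-L}$ and $x>1-4^{-L}$ therefore contribute norm $O(2^{-L})$, which is at most $\sqrt{\bar h}$.

The remainder is divided among $S_2,\dots,S_{2L}$ and their mirror images. Reflecting the model if necessary, we find $2\le k\le2L$ with
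$$\Big\|\int_{S_k}f(x)(Q_{t_x}-N_1)\,dx\Big\|\ge\frac{\sqrt{\bar h}}{4L}. \tag{11}$$

**Step 3: one scale separates that slice from the middle.** Put
$$\gamma=t_{1-2^{-k}},\qquad F=\int_{1-2^{-k}}^1f .$$
For $x\in S_k$, monotonicity gives $f(x)\le2^kF$. It also gives
$$-xf(x)\le-\int_0^xf=\int_x^1f\le(1-x)2^kF .$$
Since $x\ge1/2$, we have $|f|\le2^kF$ on $S_k$. In particular, (11) forces $F>0$.

For $2\le i\le k$, let $x_i$ be the left endpoint of $S_{i-1}$, and define
$$h_i=\sup\{h(Q_t,Q_{t'}):t,t'\in[t_{x_i},\gamma]\}.$$
The integral in (11) equals
$$\int_{S_k}(f(x)+2^{k+1}F)(Q_{t_x}-N_k)\,dx+\Big(\int_{S_k}f\Big)\sum_{i=2}^k(N_i-N_{i-1}).$$
The first term is $\mu(N'-N_k)$, where $F\le\mu\le3F$ and $N'$ is a mixture over $S_k$ with $N'\le3\cdot2^kQ_M$. The coefficient of the second term has absolute value at most $F$.

By (10) and convexity of $h$, the total norm is $\lesssim F\sum_{i=2}^k\sqrt{2^ih_i}$. Hence some $i$ satisfies
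$$2^ih_iF^2\gtrsim\bar h/L^4. \tag{12}$$

**Step 4: screening at this scale is cheap.** Put $\eta=t_{x_i}$ and $Y=\bar b/h_i\ge R$. Let $x\le1-2^{-k}$ and $t,t'\in[\eta,\gamma]$. All three states $t_x,t,t'$ lie in $[\min\{t_x,\eta\},\gamma]$. The triangle inequality through $Q_{t_x}$, together with (7), gives
$$h_i\,d(\min\{t_x,\eta\},\gamma)\le4b(t_x).$$
Integrate first over $(0,x_i)$ and then over $S_{i-1}$. This yields
$$\int_0^{x_i}d(t_x,\gamma)\,dx\le4Y,\qquad d(\eta,\gamma)\le2^{i+1}Y .$$
Let $W$ be the power of two in $[2^{i+1}Y,2^{i+2}Y)$. Then $W\ge2R$ and
$$P\{t:d(t,\gamma)\le W\}\ge P(-\infty,\eta]\ge M(-\infty,\eta]\ge x_i\ge\tfrac14 .$$
Since $1-x_i\le2^{2-i}$, we also have
$$K(P')\le2K(M)\le2\big(Y+4Y+2^{2-i}W\big)\le42Y .$$

The function $x\mapsto\int_x^1f$ is affine between $M(-\infty,\gamma)$ and $M(-\infty,\gamma]$, an interval containing $1-2^{-k}$. Its endpoint values are $P'(U)-P(U)$ for the two allowed sets $U$. One of them is at least $F$. By (12) and (9), the resulting certificate for $(u,u')$ has price
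$$\lesssim\frac{Y}{2^iF^2}=\frac{\bar b}{2^ih_iF^2}\lesssim L^4m .$$

**Step 5: transfer to $(s,s')$.** The set $\{t:d(t,\gamma)\le W\}$ is a lower set, so its mass under $P_s$ remains at least $1/4$. Moreover,
$$\frac{\Delta}{K(P_{s'})}=\frac{P_{s'}(U)}{K(P_{s'})}\Big(1-\frac{P_s(U)}{P_{s'}(U)}\Big).$$
By (5) and stochastic monotonicity, each factor is at least its value for $(u,u')$. The price therefore does not increase. ∎

### B.3 Closing the comparison induction

**Proposition 2.** *For admissible $m$, Compare at level $j$ has bill at most $L^{12(D-j)}m$. For any two states, it is correct with probability at least $1-4^{-L}$.*

*Proof.* The statement is immediate at level $D$. Assume it at level $j+1$ and put $\lambda=L^{12(D-j-1)}$. Each call uses fresh descendants, so its guarantee holds conditionally on the two states and the past.

**Bill.** A knockout costs at most
$$nR+\sum_{i=1}^r\frac n{2^i}\lambda m_i\le(L+1)\lambda W. \tag{13}$$
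There are at most $2(L+1)^2$ settings, each with $O(L^8m/W)$ knockouts. The total is $O(L^{11})\lambda m\le L^{12}\lambda m$.

**Bias of a vote.** Let $v,v'$ have states $s\le s'$, and consider an ordinary knockout. Its entrants have law $M=(P_s+P_{s'})/2$. Given their states, the tournament is independent of their parents. An entrant with state $t$ comes from $v'$ with probability $g(t)$, where $g=dP_{s'}/d(P_s+P_{s'})$ is nondecreasing with $M$-mean $1/2$. If $w$ denotes the winner, the bias toward $v'$ is therefore
$$\beta:=\Pr[\text{vote for }v']-\tfrac12=\mathbb E[g(t_w)-g(t_1)].$$
Given the states, all matches are correct except with probability $n4^{-L}$. When they are correct, $t_w\ge t_1$. Since $n\le2^L$ and $\tau\ge2^{-L/2}/(200L)$, we have $2n4^{-L}\le\tau/2$. Thus $\beta\ge-\tau/2$. Reflection gives the same bound for reversed knockouts.

**A setting with large bias.** Suppose $d_j(s,s')\le m$. Take the certificate from Lemma 4, using reversed knockouts if it belongs to the reflected model. It has $W\le L^5m$.

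For $\ell\ne1$, the event $E_\ell$ conditions $t_1$ to a lower set. The conditional mean of $g(t_1)$ is thus at most $1/2$. Also $\int_U(g-\frac12)\,dM=\Delta/4$. When all matches are correct, $g(t_w)-g(t_1)$ is nonnegative and equals $g(t_\ell)-g(t_1)$ on $E_\ell$. Lemma 3 gives
$$\beta\ge(n-1)\pi\Delta/4-\tau/2 .$$

Put $K'=K(P_{s'})$. The integrand in (3) is nondecreasing, so $K'\ge K(M)$. There are two cases.

- If $W/(LK')\ge2$, let $n$ be the largest power of two not exceeding this ratio. Then $\pi\ge1/2$ and $n-1\ge W/(4LK')$.
- Otherwise take $n=2$. Then $\pi=M\{t:d(t,\gamma)\le W\}\ge1/8$.

In both cases $nR\le W$, so the algorithm tries this setting. The bound on the certificate's price gives
$$\beta\ge\frac{W\Delta}{64LK'}-\frac\tau2\ge\frac1{64L}\sqrt{\frac W{L^5m}}-\frac\tau2\ge\frac{5\tau}2 .$$

**Concentration.** By Hoeffding's inequality, every setting's vote share is within $\tau/2$ of its mean, except with total probability at most $4(L+1)^2e^{-2L}\le4^{-L}$. On this event, $v$ is never declared higher. If $s=s'$, neither is $v'$. If $d_j(s,s')\le m$, the setting above declares $v'$ higher unless an earlier one has already done so. ∎

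## C Proof of the Search Bound

Assume that $B$ has been rounded up to a power of two. This can only increase $\mathrm{OPT}$. Fix $\theta$.

### C.1 Every informed search yields a threshold

**Lemma 5.** *Let $j<D$, $1\le V\le2^L$ and $V_j(s)\le V$. There are a state $\gamma$ and a power of two $V'$ with $\max\{R,V_{j+1}(\gamma)\}\le V'\le8V$ such that $W=\min\{V',B\}$ satisfies $W\ge R$ and*
$$\frac{K(P_s)}{P_s[\gamma,\infty)}\le L^2\,\frac{VW}{V'} .$$

*Proof.* By (2) and Lemma 2, there are $u\le s$ and a probe whose bill never exceeds $B$ such that $\bar b<2V\bar a$. Here $\bar b$ and $\bar a$ are averages under $P=P_u$. In particular $R\le B$, $R<2V$ and $\bar a>1/(2V)$.

Let $G=\{t:a(t)\ge b(t)/(4V)\}$. Then $\int_Ga\,dP\ge\bar a/2$. Put $\alpha=\sup_{t\in G}a(t)P[t,\infty)$. Passing to quantiles gives
$$\frac{\bar a}2\le\int_0^1\min\Big\{1,\frac\alpha y\Big\}dy\le\frac{\bar a}4+\alpha\ln\frac4{\bar a}.$$
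We can therefore choose $\gamma\in G$ such that, with $p=P[\gamma,\infty)$,
$$a(\gamma)\,p\gtrsim\bar a/L. \tag{14}$$
Write $V_\gamma=V_{j+1}(\gamma)\le b(\gamma)/a(\gamma)\le4V$. Let $V'$ be the least power of two that is at least $\max\{R,V_\gamma\}$. We claim that
$$\frac{V'}WR\le\frac{2R}{a(\gamma)},\qquad \frac{V'}W\min\{d(t,\gamma),W\}\le\frac{14\,b(t)}{a(\gamma)}\quad(t<\gamma). \tag{15}$$

*Case $V'\le B$.* Here $W=V'\le2R+2V_\gamma$, and the first inequality is immediate. Apply (4) to the success indicator:
$$a(\gamma)\le2a(t)+4h(Q_t,Q_\gamma).$$
By (2), $a(t)V_\gamma\le b(t)$. Together with (7), this gives
$$a(\gamma)\min\{d(t,\gamma),V_\gamma\}\le6b(t).$$
The second inequality in (15) follows because $R\le b(t)$.

*Case $V'>B$.* Here $W=B$ and $V'/2\ge B\ge R$. Thus $V'<2V_\gamma\le2b(\gamma)/a(\gamma)$. Since $b(\gamma)\le B$, the first inequality follows. Apply (4) to the bill divided by $B$:
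$$b(\gamma)/B\le2b(t)/B+4h(Q_t,Q_\gamma).$$
By (7), $\min\{d(t,\gamma),B\}\,b(\gamma)/B\le6b(t)$. This gives the second inequality.

Integrate (15), and add the contribution of states $t\ge\gamma$. Using (14), we obtain
$$\frac{V'}W\cdot\frac{K(P)}p\lesssim\frac{\bar b}{a(\gamma)p}+V'\lesssim LV .$$
Inequality (5) transfers the bound from $P_u$ to $P_s$. ∎

### C.2 Closing the search induction

**Proposition 3.** *For admissible $m$, Search at level $j$ has bill at most $L^{12(D-j)}m$. Suppose $v$ has state $s$, the number $V\ge V_j(s)$ is admissible, and $m=\min\{V,B\}$. Then Search$(v,m)$ finds a reward at least $\theta$ with probability at least $(1-e^{-L})\,m/V$.*

*Proof.* At level $D$, a finite discovery price means $s\ge\theta$, and the leaf has already been observed. Assume the statement at level $j+1$.

There are at most $(L+1)^2$ settings, each with at most $2L^5m/W$ repetitions. By (13) and induction, a repetition costs at most $(L+2)L^{12(D-j-1)}W$. This proves the bound on the bill.

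Take $\gamma,V',W$ from Lemma 5. Then $V'$ is admissible at level $j+1$, and $R\le W\le8m$. Let $n$ be the largest power of two not exceeding $\max\{1,W/(LK(P_s))\}$. We have $nR\le W$, so the algorithm tries $(n,W)$.

By Lemma 3 and Proposition 2, the winner has state at least $\gamma$ with probability at least
$$\frac{nP_s[\gamma,\infty)}2\,(1-n4^{-L})\ge\frac{W\,P_s[\gamma,\infty)}{8LK(P_s)}\ge\frac{V'}{8L^3V}.$$
Such a winner has discovery price at most $V'$. By induction, the recursive search then succeeds with probability at least $W/(2V')$.

Each repetition therefore succeeds with probability at least $W/(16L^3V)$. The repetitions are independent given $s$, so all fail with probability at most
$$\exp\Big(-\frac{L^2m}{16V}\Big)\le e^{-Lm/V}.$$
Finally, concavity gives $1-e^{-Ly}\ge(1-e^{-L})y$ for $y=m/V\in[0,1]$. ∎

**Proof of Theorem 1.** The bill is bounded by Proposition 3, with a factor two for rounding $B$. Let $a=\mathrm{OPT}(B,\theta)$. If $a<\varepsilon$, there is nothing to prove. Otherwise $V=B/a$ is admissible at level $0$ by the choice of $L$, and $V_0(s_0)\le V$. Proposition 3 gives success probability at least $(1-e^{-L})a\ge a-\varepsilon$. ∎

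## D Proof of the Lower Bound

In this appendix, implied constants may depend on $D$.

### D.1 The models

Let $k$ be a large integer and $A=k^D$. Define
$$\beta_j=A^{10k\cdot3^{D-1-j}}\quad(0\le j<D),\qquad T_{j,i}=\beta_jA^{4i}.$$
Fix $W_0\ge\beta_0$ with $\ln W_0\le A$. Models are indexed by $(r_1,\dots,r_{D-1})\in\{1,\dots,k\}^{D-1}$. For $1\le j<D$, put
$$W_j=\beta_jA^{4r_j-2},\qquad p_j=A^{-r_j}W_j/W_{j-1},$$
and let $p_D=1/W_{D-1}$. Since $\beta_{j-1}=\beta_j^3$ and $\beta_j\ge A^{10k}$,
$$W_j^2A^{k+2}\le W_{j-1}. \tag{16}$$

At level $1\le j<D$, the states in increasing order are
$$\mathrm{dead}_1<\dots<\mathrm{dead}_j<\text{type }0<\dots<\text{type }k<\mathrm{top}<\mathrm{good}.$$
Level $D$ has the same list without the numbered types. Level $0$ has only top and good.

For $1\le j<D$, regard top as type $k+1$, and let $\nu_j$ be the law on types with $\nu_j\{\text{type}\ge i\}=A^{-i}$. Let $\nu_D$ be the point mass at top. Children of a level-$j$ node are generated as follows.

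- A dead node passes on its state.
- A node of type $i\le k$ has a child $\mathrm{dead}_{j+1}$ with probability $\frac12+T_{j,i}^{-1/2}$. Otherwise the child is drawn from $\nu_{j+1}$.
- A top node does the same with death probability $\frac12$.
- A good node has a good child with probability $p_{j+1}$. Otherwise the child is drawn as for a top node.

These models are ordered. Children of dead nodes lie below all children of live nodes. Raising a live parent's type multiplies the mass of $\mathrm{dead}_{j+1}$ by a factor less than one, and all live masses by a common factor greater than one. Passing from top to good multiplies all existing masses by $1-p_{j+1}$ and adds a new highest state.

The root is good, and $\theta$ is the reward of a good leaf. The law of a subtree below a node that is not good does not depend on the indices $r_j$.

### D.2 An informed policy

Define $\mathrm{Find}_{D-1}$ to draw $\lceil4/p_D\rceil$ leaves. For $1\le j<D$, $\mathrm{Find}_{j-1}$ draws $\lceil4/p_j\rceil$ children and applies tests $i=0,\dots,r_j-1$ to each. It discards a child at its first failed test and calls $\mathrm{Find}_j$ on every survivor.

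Test $i$ makes $\lceil8T_{j,i}\ln W_0\rceil$ fresh evaluations from the tested node. Each reward reveals whether the next node on its path is alive. The test is passed if the live fraction is at least $\frac12-\frac12T_{j,i}^{-1/2}$. By Hoeffding's inequality, it decides whether the tested state exceeds type $i$, with error at most $1/W_0$.

Whatever the parent's state, a child passes the first $i\le r_j$ tests with probability at most
$$A^{-i}+p_j+1/W_0\le3A^{-i}.$$
The expected number of test evaluations per child is therefore
$$\lesssim\sum_{i<r_j}\beta_jA^{3i}\ln W_0\lesssim\beta_jA^{3r_j-2}=A^{-r_j}W_j .$$
A child survives with probability at most $3A^{-r_j}$. By induction and the definition of $p_j$, each $\mathrm{Find}_j$ makes $O(W_j)$ evaluations in expectation from any state.

From a good node, each $\mathrm{Find}_j$ succeeds with probability at least $3/4$. This is clear for $j=D-1$. Inductively, each child independently is good, survives and yields a success with probability at least $p_j\cdot\frac12\cdot\frac34$, and $1-e^{-3/2}>3/4$.

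Markov's inequality now gives a constant $C_D$ such that
$$\mathrm{OPT}(C_DR_1W_0,\theta)\ge1/2. \tag{17}$$

### D.3 A policy that does not know the indices

**Lemma 6.** *Let $0\le j<D$, and fix $r_j$ if $j\ge1$. Consider an experiment on a level-$j$ node that does not depend on $r_{j+1},\dots,r_{D-1}$. Let $N$ be its number of evaluations. Averaging uniformly over these deeper indices,*
$$\operatorname{avg}\,h(Q_{\rm top},Q_{\rm good})\lesssim\frac{\mathbb E_{\rm top}N}{k^{D-1-j}\,W_j}.$$

*Proof.* For $j=D-1$, the two child laws have distance at most $p_D=1/W_{D-1}$. Lemma 2 gives the claim.

Assume the claim at level $j\ge1$ and put $\lambda=k^{D-1-j}$. At level $j-1$, apply Lemma 2 under the child law of a top node. Its probes do not depend on $r_j,\dots,r_{D-1}$, so it suffices to treat one probe.

From now on, subscripts denote the state of the probed child. Let $\bar Q$ and $\bar N\ge1$ be the transcript law and expected number of evaluations under a top parent. Under a good parent, the law is $(1-p_j)\bar Q+p_jQ_{\rm good}$.

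We have $Q_{\rm top}\le2A^{k+1}\bar Q$. The bound $h\le\chi^2/2$ gives
$$h\big(\bar Q,(1-p_j)\bar Q+p_jQ_{\rm top}\big)\le p_j^2A^{k+1}.$$
The triangle inequality and convexity then give
$$h\big(\bar Q,(1-p_j)\bar Q+p_jQ_{\rm good}\big)\le2p_j^2A^{k+1}+2p_j\,h(Q_{\rm top},Q_{\rm good}). \tag{18}$$
By (16), the first term is at most $2/(AW_{j-1})\le2\bar N/(k\lambda W_{j-1})$.

For the second term, fix $r=r_j$ and put $T=T_{j,r}=A^2W_j\ge\lambda W_j$. Cut the probe after $T$ evaluations. When the child is top, the cut occurs with probability at most $\mathbb E_{\rm top}\min\{N,T\}/T$. Apply (6) and then the induction hypothesis to the cut experiment. Averaging over indices deeper than $j$ yields
$$\operatorname{avg}\,h(Q_{\rm top},Q_{\rm good})\lesssim\frac{\mathbb E_{\rm top}\min\{N,T\}}{\lambda W_j}. \tag{19}$$

Effort up to $T$ cannot be directed at top nodes without also being spent on nodes of type $r$. Indeed, their child laws have distance $O(1/T)$, so Lemma 2 gives $h(Q_r,Q_{\rm top})\lesssim\mathbb E_rN/T$. Applying (4) to $\min\{N,T\}/T$ gives
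$$\mathbb E_{\rm top}\min\{N,T\}\lesssim\mathbb E_rN .$$
By (19) and the definition of $p_j$, the averaged second term of (18) is
$$\lesssim\frac{A^{-r}\,\mathbb E_rN}{\lambda W_{j-1}} .$$

A top parent produces type $r$ with probability at least $A^{-r}/4$. Hence
$$\sum_{r=1}^kA^{-r}\,\mathbb E_rN\le4\bar N .$$
Averaging over $r$ gives the required bound $O(\bar N/(k\lambda W_{j-1}))$. ∎

**Proof of Theorem 2.** Given a large $B$, put $W_0=B/(C_DR_1)$ and let $k$ be the largest integer with $\beta_0\le W_0$. Then $k=\Theta(\log B/\log\log B)$, and $\ln W_0=O(k\log k)\le A$. By (17), $\mathrm{OPT}(B,\theta)\ge1/2$ in every model of the family.

A model-free policy with bill at most $\Lambda B$ makes at most $\Lambda B$ evaluations. It never succeeds from a top root. By (4) and Lemma 6, its average success probability from a good root is
$$\lesssim\frac{\Lambda B}{k^{D-1}W_0}\lesssim\frac{\Lambda R_1}{k^{D-1}} .$$
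Success probability $1/4$ in every model therefore requires $\Lambda\gtrsim k^{D-1}/R_1$. ∎

## References

- Aldous, D., and Vazirani, U. 1994. "Go with the winners" algorithms. *FOCS*.
- Coquelin, P.-A., and Munos, R. 2007. Bandit algorithms for tree search. *UAI*.
- de Heide, R., Cheshire, J., Ménard, P., and Carpentier, A. 2021. Bandits with many optimal arms. *NeurIPS*.
- Donoho, D., and Jin, J. 2004. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* 32.
- Falahatgar, M., Orlitsky, A., Pichapati, V., and Suresh, A. T. 2017. Maximum selection and ranking under noisy comparisons. *ICML*.
- Feige, U., Raghavan, P., Peleg, D., and Upfal, E. 1994. Computing with noisy information. *SIAM Journal on Computing* 23.
- Jamieson, K., Haas, D., and Recht, B. 2016. The power of adaptivity in identifying statistical alternatives. *NeurIPS*.
- Karlin, S., and Rubin, H. 1956. The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics* 27.
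- Kocsis, L., and Szepesvári, C. 2006. Bandit based Monte-Carlo planning. *ECML*.
- Lee, J. C. H., and Valiant, P. 2021. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*. arXiv:1904.09228.
- Li, L., Jamieson, K., DeSalvo, G., Rostamizadeh, A., and Talwalkar, A. 2018. Hyperband: A novel bandit-based approach to hyperparameter optimization. *JMLR* 18.
- Li, Y., Liu, H., Shao, D., et al. 2026. Agent-UCT: Upper confidence bounds applied to trees for cost-aware agentic workflow optimization. arXiv:2607.24162.
- Luby, M., Sinclair, A., and Zuckerman, D. 1993. Optimal speedup of Las Vegas algorithms. *Information Processing Letters* 47.
- Pemantle, R., and Peres, Y. 1994. Domination between trees and application to an explosion problem. *Annals of Probability* 22. Theorem 1 of arXiv:math/0404044.
- Pensia, A., Jog, V., and Loh, P.-L. 2023. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *IEEE Transactions on Information Theory*.
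- Vu, L., Choi, J. B., Ravindran, B., and Fu, Z. 2026. The staged Pandora's box. arXiv:2611.02722.
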